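# The Attainable Noise Covariances of Metropolis Light Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutation strategy of the Metropolis Light Transport algorithm determines how the errors of different pixels are correlated. For every image, we determine the asymptotic covariance matrices of pixel counts that stationary Markov chains can produce or approach. They are described by a linear matrix inequality, both under detailed balance and under any bound $\delta$ on a standard measure of irreversibility. The matching chains are idealized and use knowledge of the image. For an image viewed through a nonnegative blur, the least asymptotic squared error is $(1-\delta)/(1+\delta)$ times that of uncorrelated sampling, up to a term that is small when the blur covers a small share of the image's energy. Thus under detailed balance no stationary mutation strategy obtains the benefit of blue noise. For a flat image, all attainable noise spectra are given in closed form.

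## 1 Introduction

The visibility of noise in a rendered image depends on its correlation between pixels. Several methods exploit this by arranging the error as *blue noise*, which has little power at low frequencies and is largely removed by the blur of the eye [6,12,13]. The *Metropolis Light Transport (MLT) algorithm* [20] also correlates pixels, and its mutation strategy gives the designer great freedom. Ashikhmin, Premože, Shirley and Smits [2] analyzed the variance of a single MLT pixel. They remarked that MLT noise appears to be of low frequency, and suggested that other mutations might move it to frequencies where it is masked.

We ask the general question behind this suggestion: *which covariances between pixels can a mutation strategy produce at all?* We answer it for stationary chains, in the limit of many samples. We also determine exactly how the answer changes when detailed balance is relaxed by a given amount. There are three main consequences.

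- Under detailed balance, mutations gain essentially nothing over uncorrelated sampling when the image is viewed through a local nonnegative blur. This also holds for finite runs and when rejected paths are recycled.
- For local isotropic filters with negative lobes a gain is possible, but the ratio of squared errors is at least about $0.426$. The constant is sharp.
- If the chain may produce entropy $a\tanh(a/2)$ per mutation, the best ratio for a local nonnegative blur is essentially $1/\cosh a$. It is approached by a uniform reduction of the noise, with no change of color.

Section 2 describes the model and the closest earlier work. Section 3 proves a lower bound. Section 4 shows that this bound is the only restriction on reversible chains, and Section 5 does the same for nonreversible chains, which is the main step. Section 6 derives the consequences above, and Section 7 discusses their scope.

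## 2 Comparison between MLT and general Markov samplers

The image has $Q\ge2$ pixels, and pixel $i$ receives a fraction $\pi_i>0$ of the energy. A *sampler* is a stationary, time-homogeneous Markov chain $Z_0,Z_1,\ldots$ with kernel $P$, each of whose states belongs to a pixel, such that the pixel $I_t$ of $Z_t$ has law $\pi$. A state may consist of a light path and any auxiliary variables. As in [2], we use a box pixel filter and assume that start-up bias has been removed.

With $e_i$ the $i$th unit vector and $\overline L$ the average luminance, the counts and the estimated image are

$$X=\sum_{t=1}^N e_{I_t},\qquad \hat L=\frac{\overline LQX}{N}.$$

Put $\Sigma_N=\mathrm{Cov}(X)/N$. Its limit $\Sigma$, when it exists, is the *asymptotic covariance*. Since the counts sum to $N$, we have $\Sigma_N\mathbf 1=0$. *Uncorrelated sampling* means independent draws from $\pi$, for which $\Sigma_N$ equals

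$$C=\mathrm{diag}(\pi)-\pi\pi^T .$$

We regard a vector $g\in\mathbb R^Q$ as a function of the state, write $\|g\|^2=\sum_i\pi_ig_i^2$, and call $g$ *centered* if $\pi\cdot g=0$. For a finite irreducible sampler, $\Sigma$ exists and satisfies the standard formula

$$g^T(\Sigma+C)g=2\langle g,(\mathrm{Id}-P)^{-1}g\rangle\qquad(g\text{ centered}).\tag{1}$$

Here the inner product is that of the stationary law, and the inverse is taken on functions of mean zero.

MLT satisfies detailed balance. To measure how far a general sampler is from doing so, let the *flow* $F$ be the law of $(Z_0,Z_1)$, and let $F^*$ be the law of $(Z_1,Z_0)$. Put $G=(F+F^*)/2$. Then $dF=(1+\theta)\,dG$ for an antisymmetric function $\theta$ with values in $[-1,1]$. The *irreversibility* and the *entropy production* are

$$\Delta=\int\theta^2\,dG,\qquad \sigma=\mathrm{KL}(F\,\|\,F^*)=\int2\theta\,\mathrm{artanh}\,\theta\,dG .$$

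Both vanish exactly under detailed balance, and $\Delta\le1$. The quantity $2\Delta$ is known as the pseudo-entropy production [18].

**Definition 1** *A matrix is $\delta$-attainable if it is a limit of asymptotic covariances of samplers with $\Delta\le\delta$.*

Much is known about lower bounds. For reversible chains they follow from the Dirichlet principle, and a trace argument shows that such chains can barely improve on independent sampling when the variance is averaged over all states [1]. Optimal transition matrices on a fixed state space were found in [11] for the worst case and in [5] for the average case. For nonreversible dynamics, Dechant, Garnier-Brun and Sasa [7] bounded the correlation times of diffusions in terms of entropy production. Macieszczak [14] and Maekawa and Ito [15] gave bounds for jump processes. The limit $N\to\infty$ of our Theorem 1 is a discrete-time relative of these inequalities.

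Those bounds constrain a given dynamics and are known to be saturated in special cases. They do not say which covariances occur. The distinction matters for MLT, where each pixel hides a large space of paths that could serve as memory. Our main contribution is the converse, which to our knowledge is new: every matrix allowed by the lower bound is attainable, at every level of irreversibility.

## 3 Lower Bound Analysis

The noise is controlled by the harmonic mean of the forward and backward flows, which is $(1-\theta^2)\,dG$. Let $H_{ij}$ be the mass that this measure gives to moves from pixel $i$ to pixel $j$.

**Definition 2** *A matrix $H$ is $\delta$-admissible if it is symmetric, its entries are nonnegative, $\sum_jH_{ij}\le\pi_i$ for every $i$, and $\sum_{i,j}H_{ij}\ge1-\delta$. For such a matrix let*

$$B_H(h)=\sum_{i,j}H_{ij}\Big(\frac{h_i+h_j}{2}\Big)^2 .$$

The matrix $H$ of a sampler is $\Delta$-admissible, because both marginals of $G$ are the stationary law.

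**Theorem 1** *For every sampler, every $N\ge1$, every centered $g$ and every $h\in\mathbb R^Q$,*

$$g^T\Sigma_Ng\ \ge\ \frac{N}{N+1}\,B_H(h)-\|h-g\|^2 .\tag{2}$$

No mixing assumption is needed.

### Proof of the lower bound

We prove a form that also covers the *expected-value counts* used in [20], known elsewhere as waste recycling [8]. A Metropolis sampler proposes a path $Y_t$ and accepts it with probability $a_t$. The law of $(Z_t,Y_t)$ restricted to acceptance is symmetric. Expected-value counting adds $a_t$ to the pixel of $Y_t$ and $1-a_t$ to the pixel of $Z_t$. A proposal that carries no light to the screen is treated as $Y_t=Z_t$.

For ordinary counts, put $Y_t=Z_{t+1}$ instead. In both cases

$$g\cdot X=\sum_{t=0}^{N-1}\tilde g_t,\qquad \tilde g_t=E[g(Z_{t+1})\mid Z_t,Y_t].$$

**Lemma 1** *Let $\zeta$ be a bounded function of $(Z_0,Y_0)$ such that $E[\zeta\,u(Z_0)]=E[\zeta\,u(Z_1)]$ for every bounded $u$. Then for centered $g$ and any $h$,*

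$$g^T\Sigma_Ng\ge2E[\zeta\,h(Z_0)]-\Big(1+\frac1N\Big)E\zeta^2-\|h-g\|^2 .$$

**Proof** Let $u_0=0$, $u_n=Pg+\cdots+P^ng$, and

$$M_n=\tilde g_0+u_{n-1}(Z_1)-u_n(Z_0).$$

Then $E[M_n\mid Z_0]=0$. By telescoping, $g\cdot X$ is $u_N(Z_0)$ plus the sum over $0\le t<N$ of $M_{N-t}$ evaluated at step $t$. These terms are orthogonal, so

$$N\,g^T\Sigma_Ng=Eu_N(Z_0)^2+\sum_{n=1}^NEM_n^2 .$$

The hypothesis on $\zeta$ gives $E[\zeta M_n]=E[\zeta\,(g+u_{n-1}-u_n)(Z_0)]$. Put $\phi=(h-g)(Z_0)$, so that $E[\phi M_n]=0$. Summing the inequality $M_n^2\ge2M_n(\zeta-\phi)-(\zeta-\phi)^2$ gives

$$\sum_{n=1}^NEM_n^2\ge2NE[\zeta g(Z_0)]-2E[\zeta u_N(Z_0)]-NE(\zeta-\phi)^2 .$$

Add $Eu_N(Z_0)^2$, use $u_N^2-2\zeta u_N\ge-\zeta^2$, and expand the last square. □

For Theorem 1, let $c=N/(N+1)$ and $\bar h=(h(Z_0)+h(Z_1))/2$. Take $\zeta=c(1-\theta)\bar h$. The measure $(1-\theta)\,dF=(1-\theta^2)\,dG$ is symmetric, so $\zeta$ satisfies the hypothesis and $E[\zeta h(Z_0)]=cB_H(h)$. Since $\theta$ is antisymmetric,

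$$E\zeta^2=c^2\int(1-\theta)\,\bar h^2\,(1-\theta^2)\,dG=c^2B_H(h).$$

Lemma 1 now gives (2). □

## 4 Reversible Analysis

As $N\to\infty$, inequality (2) becomes

$$g^T\Sigma g\ \ge\ B_H(h)-\|h-g\|^2\qquad\text{for all centered }g\text{ and all }h.\tag{3}$$

This is a linear matrix inequality in the pair $(H,\Sigma)$. The $\delta$-admissible matrices form a compact set, so every $\delta$-attainable matrix satisfies (3) for some $\delta$-admissible $H$. We first prove the converse under detailed balance.

**Theorem 2** *A symmetric matrix $\Sigma$ with $\Sigma\mathbf 1=0$ is $0$-attainable if and only if (3) holds for some $0$-admissible $H$. Finite irreducible samplers suffice.*

### Proof of attainability for reversible chains

We begin with a reduction that applies for every $\delta$. The pair $(\pi\pi^T,C)$ of uncorrelated sampling satisfies (3), and the attainable set is closed. By mixing in a small amount of this pair, we may assume that all $H_{ij}$ are positive. When $\delta>0$, the mixing also gives $\sum H_{ij}>1-\delta$.

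Let $A$ be the symmetric matrix of the form

$$h^TAh=\|h\|^2-B_H(h)=\sum_i(\pi-H\mathbf 1)_ih_i^2+\frac14\sum_{i,j}H_{ij}(h_i-h_j)^2 .$$

It is positive semidefinite, and its kernel contains only constant vectors. With $A^+$ the pseudoinverse, (3) says that

$$g^T(\Sigma+C)g\ge\sup_h\,[2h^TCg-h^TAh]=g^TCA^+Cg .$$

Neither side changes when a constant is added to $g$. Hence

$$\Sigma+C=CA^+C+E[WW^T]\tag{4}$$

for some random vector $W\perp\mathbf 1$. We can take its law $p$ to be finitely supported with $p(w)=p(-w)$, by using independent random signs along the eigenvectors of $\Sigma+C-CA^+C$.

Now let $\delta=0$, so that $H\mathbf 1=\pi$. For small $\epsilon>0$, use states $(i,w)$, where $(i,w)$ belongs to pixel $i$ and has mass $p(w)(\pi_i+\epsilon w_i)$. Define a flow with three parts:

- mass $(1-\sqrt\epsilon)\,p(w)H_{ij}$ from $(i,w)$ to $(j,w)$;
- mass $2\epsilon^2\pi_i\,p(w)p(w')$ from $(i,w)$ to $(i,w')$;
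- the remaining mass $p(w)(\sqrt\epsilon\,\pi_i+\epsilon w_i-2\epsilon^2\pi_i)>0$ from $(i,w)$ to itself.

This is an irreducible reversible sampler. Let $\Sigma^\epsilon$ be its asymptotic covariance. By (1) and reversibility, for centered $g$,

$$g^T(\Sigma^\epsilon+C)g=\sup_u\Big[2\langle g,u\rangle-\tfrac14E\big(u(Z_0)-u(Z_1)\big)^2\Big].$$

Write $u(i,w)=h_i+v_i(w)/\epsilon$ with $Ev(W)=0$. All cross terms vanish, and the supremum equals

$$\frac{g^TCA^+Cg}{1-\sqrt\epsilon}+E\sup_{v\in\mathbb R^Q}\Big[2\sum_iW_ig_iv_i-\|v\|^2-\frac{1-\sqrt\epsilon}{\epsilon^2}\,v^TAv\Big].$$

The constraint $Ev(W)=0$ could be dropped because the maximizing $v$ is linear in $W$. As $\epsilon\to0$, the last term forces $v$ to be constant, and the inner supremum tends to $(W\cdot g)^2$. By (4), $\Sigma^\epsilon\to\Sigma$. □

## 5 Nonreversible Analysis

We now show that (3) remains the only restriction when detailed balance is relaxed.

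**Theorem 3** *Let $0\le\delta\le1$. A symmetric matrix $\Sigma$ with $\Sigma\mathbf 1=0$ is $\delta$-attainable if and only if (3) holds for some $\delta$-admissible $H$. Finite irreducible samplers suffice.*

In particular, for any matrix $k$, the infimum of $\mathrm{tr}(k\Sigma)$ over all samplers with $\Delta\le\delta$ is the value of a semidefinite program in $O(Q^2)$ variables.

The chain we construct keeps a tally of the pixels it has visited and uses it to correct its counts. Each step leaves only a noisy mark in the tally, so that the reverse step remains possible and $\Delta$ stays within its bound. Suppressing fluctuations by feedback from a counter is a familiar idea [4]. We also use the classical replacement of a history-dependent rule by a Markov rule with the same transition frequencies [9].

### Proof of attainability for nonreversible chains

Fix an even, convex, continuously differentiable function $\Psi$ on $[-1,1]$. For $a,b\ge0$ put

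$$\varphi(a,b)=\frac{a+b}2\,\Psi\Big(\frac{a-b}{a+b}\Big),\qquad\varphi(0,0)=0 .$$

The function $\varphi$ is convex and homogeneous of degree one, hence subadditive. Its partial derivatives are bounded, so it is also Lipschitz.

For a finitely supported measure $\lambda$ on a set with a reversal $x\mapsto x^*$, let

$$\mathcal D(\lambda)=\sum_x\varphi\big(\lambda(x),\lambda(x^*)\big).$$

For the flow of a finite sampler, $\mathcal D(F)=\int\Psi(\theta)\,dG$.

The following lemma reduces the design of a whole chain to the design of one step. Write $\gamma_i=e_i-\pi$.

**Lemma 2** *Let $\lambda$ be the finitely supported law of a triple $(I,J,D)$, where $I$ and $J$ are pixels with law $\pi$ and $D\perp\mathbf 1$. Suppose that every pair $(i,j)$ has positive probability and that $E[D\mid I=i]=\gamma_i$. Reverse triples by $(i,j,D)^*=(j,i,-D)$. Then there are finite irreducible samplers whose asymptotic covariances tend to $E[DD^T]-C$ and whose flows satisfy $\limsup\mathcal D(F)\le\mathcal D(\lambda)$.*

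**Proof** A state is a pair $(i,u)$ consisting of a pixel and a *tally* $u\perp\mathbf 1$. Call a finitely supported probability measure on moves $(i,u)\to(j,u')$ *regular* if

(a) its two marginals agree, and

(b) given the initial state $(i,u)$, the decrement $u-u'$ has mean $\gamma_i$.

Its *step law* is the law of $(i,j,u-u')$. Regularity is preserved by mixtures and by translations of the tally.

A regular measure is the flow of a sampler. Indeed, (a) gives a stationary chain. If its pixel law is $\pi'$, then $0=E[u-u']=\pi'-\pi$. Writing $D_t=u_t-u_{t+1}$, we have

$$\sum_{t=0}^{N-1}\gamma_{I_t}=u_0-u_N-\sum_{t=0}^{N-1}(D_t-\gamma_{I_t}).$$

The tally is bounded, and by (b) the last sum is a martingale. Therefore

$$\Sigma=E[D_0D_0^T]-C,\tag{5}$$

which depends only on the step law. We construct a suitable regular measure in three stages.

*A closed tour.* Start at $(1,0)$ and take $T$ steps as follows. At $(i,u)$, draw $(J,D)$ from $\lambda$ conditioned on $I=i$, and move to $(J,u-D)$. The successive triples form a finite irreducible chain with stationary law $\lambda$, and $E_\lambda D=0$. By the ergodic theorem, their expected frequencies tend to $\lambda$ and $E|u_T|=o(T)$.

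Suppose these steps end at $(i,u)$. Put

$$y=u-\gamma_i,\qquad\tau=\max_k|y_k|/\pi_k,\qquad x=y+\tau\pi .$$

Then $x\ge0$, $\sum_kx_k=\tau$ and $\sum_kx_k\gamma_k=y$. Round each $x_k$ at random to an adjacent integer $n_k$ with mean $x_k$. Make a list containing $n_k$ copies of each pixel $k$, followed by one further copy of pixel 1.

Move to the first pixel in the list, with tally $\sum_kn_k\gamma_k$. The decrement of this move is $\gamma_i+\sum_k(x_k-n_k)\gamma_k$. It has mean $\gamma_i$ and is bounded independently of $T$. Then go through the list, subtracting exactly $\gamma_k$ from the tally on leaving pixel $k$. The tour ends at $(1,0)$, and its expected length is $T+o(T)$.

Let $\Phi$ give each move the expected number of times the tour makes it, divided by the expected length. The tour has finitely many outcomes, so $\Phi$ has finite support. Property (a) holds because the tour is closed. Property (b) holds because every move from pixel $k$ has mean decrement $\gamma_k$ given the entire past. The step law $\lambda_T$ of $\Phi$ tends to $\lambda$ in total variation, and the decrements are uniformly bounded. Hence its second moments converge to those of $\lambda$, and $\mathcal D(\lambda_T)\to\mathcal D(\lambda)$.

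*Averaging over translations.* The flow $\Phi$ itself may be very irreversible. Fix $T$. The decrements in the support of $\lambda_T$ generate a finitely generated torsion-free abelian group, which is isomorphic to some $\mathbb Z^r$ and contains every tally of the tour. Let $\psi$ be the uniform law on a box of side $\ell$ in this group, and average the translates of $\Phi$:

$$F\big((i,u),(j,u-D)\big)=\sum_v\Phi\big((i,v),(j,v-D)\big)\,\psi(u-v).$$

Then $F$ is regular and has step law $\lambda_T$. As $\ell\to\infty$, any fixed translate of $\psi$ is within $o(1)$ of $\psi$ in total variation. Consequently, as measures in the variables $(i,j,D,u)$, the flows $F$ and $F^*$ are within $o(1)$ of

$$\lambda_T(i,j,D)\,\psi(u)\qquad\text{and}\qquad\lambda_T(j,i,-D)\,\psi(u)$$

respectively. Since $\varphi$ is Lipschitz and homogeneous, $\mathcal D(F)\to\mathcal D(\lambda_T)$.

*Irreducibility.* The finite stationary chain with flow $F$ splits into closed irreducible classes. Each class is regular after normalization, so it contains a state in pixel 1. Translate each class so that this state becomes $(1,0)$, and add the translated flows. The sum is regular and irreducible and has step law $\lambda_T$. By subadditivity, $\mathcal D$ has not increased.

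Taking $T$ large, then $\ell$ large, and using (5) proves the lemma. □

It remains to choose the step.

**Lemma 3** *Let $S$ be a symmetric matrix with positive entries and row sums $\pi$. Let $\vartheta\ne0$ be symmetric with entries in $[0,1)$, and put $H_{ij}=S_{ij}(1-\vartheta_{ij}^2)$. Suppose that $\Sigma$ is symmetric, $\Sigma\mathbf 1=0$, and (3) holds. Then $\Sigma$ is a limit of asymptotic covariances of finite irreducible samplers with*

$$\limsup\int\Psi(\theta)\,dG\le\sum_{i,j}S_{ij}\Psi(\vartheta_{ij}).$$

**Proof** Draw $(I,J)$ from $S$, and then draw a sign $\chi=\pm1$ with conditional mean $\vartheta_{IJ}$. Put

$$d=\tfrac12\big(e_I-e_J+\chi\,\vartheta_{IJ}(e_I+e_J)\big).$$

Since $E[d\mid I,J]=e_I-\frac12(1-\vartheta_{IJ}^2)(e_I+e_J)$, the symmetry of $H$ gives $E[d\,e_I^T]=A$. Also

$$E(h\cdot d)^2=\frac14\sum_{i,j}S_{ij}\big[(h_i-h_j)^2+\vartheta_{ij}^2(h_i+h_j)^2\big]=h^TAh,$$

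because the cross term is antisymmetric in $i$ and $j$. Thus $E[dd^T]=A$. The same formula shows that $A$ is invertible.

Take $W$ as in (4), independent of $(I,J,\chi)$, and set

$$D=CA^{-1}d+W .$$

Then $D\perp\mathbf 1$ and $E[De_I^T]=C$, which says that $E[D\mid I=i]=\gamma_i$. By (4), $E[DD^T]=\Sigma+C$.

Reverse quadruples by $(i,j,\chi,w)^*=(j,i,-\chi,-w)$. Their law is $\frac12S_{ij}(1+\chi\vartheta_{ij})p(w)$, for which $\mathcal D=\sum S_{ij}\Psi(\vartheta_{ij})$. The map to triples $(i,j,D)$ commutes with reversal, so by subadditivity it does not increase $\mathcal D$. Now apply Lemma 2. □

To prove Theorem 3 we may assume $\delta>0$, and we make the reduction of Section 4. If $H\mathbf 1=\pi$, Theorem 2 applies. Otherwise put

$$r=\pi-H\mathbf 1,\qquad S=H+\frac{rr^T}{\sum_kr_k},\qquad\vartheta_{ij}=\sqrt{1-H_{ij}/S_{ij}} .$$

Lemma 3 with $\Psi(t)=t^2$ gives samplers whose covariances approach $\Sigma$, with $\limsup\Delta\le1-\sum H_{ij}<\delta$. □

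## 6 Perceived error and noise spectra

### Filtered error

A common model of perceived error is the squared norm of the error image after filtering [6]. Its expectation is proportional to $\mathrm{tr}(k\Sigma_N)$, where $k$ is the autocorrelation matrix of the filter. Accordingly, let $k$ be positive semidefinite with

$$k_{ii}=1,\qquad k_{ij}\ge-\beta,\qquad\bar k=\pi^Tk\pi<1,$$

where $0\le\beta\le1$. The error relative to uncorrelated sampling is

$$\rho_N=\frac{\mathrm{tr}(k\Sigma_N)}{\mathrm{tr}(kC)}=\frac{\mathrm{tr}(k\Sigma_N)}{1-\bar k},\qquad\rho=\liminf_{N\to\infty}\rho_N .$$

A nonnegative blur has $\beta=0$. The number $\bar k$ is small when the filter covers a small share of the energy. For a flat periodic image of a million pixels and a $5\times5$ box blur, $\bar k=2.5\times10^{-5}$.

**Theorem 4**

*(i) Every sampler with $\Delta\le\delta\le1$ satisfies, for every $N$,*

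$$\rho_N\ge\frac{b-\bar k}{1-b},\qquad b=\frac N{N+1}\cdot\frac{(1-\delta)(1-\beta)}2 .$$

*For a Metropolis sampler, the bound with $\delta=0$ also holds for expected-value counts.*

*(ii) If $\beta=0$, then*

$$\frac{1-\delta}{1+\delta}-2\bar k\ \le\ \inf_{\Delta\le\delta}\rho\ \le\ \frac{1-\delta}{1+\delta}.$$

*(iii) If $\beta=0$ and $a>0$, then*

$$\frac1{\cosh a}-2\bar k\ \le\ \inf_{\sigma\le a\tanh(a/2)}\rho\ \le\ \frac1{\cosh a}.$$

*The upper bounds are approached by samplers whose covariances tend to a multiple of $C$.*

For MLT and a nonnegative blur, (i) gives $\rho_N\ge N/(N+2)-2\bar k$, whatever the scene and the mutations. By (iii), when $\bar k$ is negligible, halving the error costs about $0.76$ nats per mutation.

**Proof** (i) Write $k_{ij}=x_i\cdot x_j$ with unit vectors $x_i$, and let $\bar x=\sum_i\pi_ix_i$. Apply (2) to each coordinate of $g_i=x_i-\bar x$ and $h_i=tx_i$, and sum. Since $|x_i+x_j|^2/4\ge(1-\beta)/2$ and $|\bar x|^2=\bar k$,

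$$\mathrm{tr}(k\Sigma_N)\ge bt^2-\big[t^2-2t(1-\bar k)+(1-\bar k)\big].\tag{6}$$

The choice $t=(1-\bar k)/(1-b)$ gives the bound.

For expected-value counts, use Lemma 1 with $\zeta=\frac N{N+1}\bar h$, where now $\bar h=(h(Z_0)+h(Y_0))/2$. The hypothesis holds because $Z_1=Z_0$ on rejection and the accepted flow is symmetric. Summed over coordinates, both $E[h(Z_0)\bar h]$ and $E\bar h^2$ equal $t^2E[1+k(Z_0,Y_0)]/2$. This gives (6) with $\delta=0$.

(ii) The lower bound follows from (i). For the upper bound take $s=(1-\delta)/(1+\delta)$, $\Sigma=sC$ and $H=(1-\delta)\pi\pi^T$. Write $h=h_0+c\mathbf 1$ with $h_0$ centered. Then

$$s\|g\|^2+\|h-g\|^2\ge\frac s{1+s}\|h_0\|^2+c^2\ge\frac{1-\delta}2\|h_0\|^2+(1-\delta)c^2=B_H(h).$$

So (3) holds, and Theorem 3 applies.

(iii) Let $\vartheta=\tanh(a/2)$ and $\delta=\vartheta^2$, so that $(1-\delta)/(1+\delta)=1/\cosh a$. The function

$$2t\,\mathrm{artanh}\,t=2\sum_{n\ge1}\frac{t^{2n}}{2n-1}$$

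is convex and increasing in $t^2$, and equals $a\tanh(a/2)$ at $t=\vartheta$. By Jensen's inequality, the bound on $\sigma$ implies $\Delta\le\delta$. The lower bound now follows from (ii).

For the upper bound, fix $0<\alpha<1$. Apply Lemma 3 with $S=\pi\pi^T$, constant $\vartheta$, $\Sigma=C/\cosh a$ and $\Psi(t)=2\alpha t\,\mathrm{artanh}(\alpha t)$. In each resulting sampler, replace the flow $(1+\theta)G$ by $(1+\alpha\theta)G$. The new sampler has entropy production $\int\Psi(\theta)\,dG$, which is eventually below $a\tanh(a/2)$.

On functions of mean zero, let $U$ and $V$ be the self-adjoint and skew-adjoint parts of $\mathrm{Id}-P$ before the replacement. The new operator is $U+\alpha V$, and the self-adjoint part of its inverse is $(U+\alpha^2V^*U^{-1}V)^{-1}$. By (1), the replacement multiplies each value $g^T(\Sigma+C)g$ by a factor between $1$ and $\alpha^{-2}$. Let $\alpha\to1$. □

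### Isotropic filters

A band-pass model of vision has negative lobes, and mutations can exploit them to a limited extent. Let $J_0$ be the Bessel function, and let $\beta_0=-\min J_0\approx0.40276$. The same constant appears in Fourier bounds for distance-avoiding sets in the plane [16].

**Corollary 1** *Let $k_{ij}=\kappa(|i-j|)$, where $\kappa(|\cdot|)$ is a continuous positive definite function on the plane, $\kappa(0)=1$ and $\bar k<1$. Every reversible sampler satisfies*

$$\rho\ge\frac{1-\beta_0}{1+\beta_0}-2\bar k\approx0.4258-2\bar k .$$

*The constant cannot be increased.*

**Proof** By Schoenberg's theorem [17], $\kappa(r)$ is an average of functions $J_0(\mu r)$. Hence $\kappa\ge-\beta_0$, and Theorem 4(i) gives the bound.

For sharpness, take a flat $n\times n$ image and $\kappa(r)=J_0(\mu r)$, which is the average of $\cos(\omega\cdot x)$ over $|\omega|=\mu$ when $|x|=r$. Let $J_0(r_0)=-\beta_0$. Let $\xi$ be a uniform point on the circle of radius $r_0/\mu$, rounded to the lattice. Its law is symmetric, and $c(\omega)=E\cos(\omega\cdot\xi)$ is within $\mu$ of $-\beta_0$ when $|\omega|=\mu$.

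With probability $t<1$ move by $\xi$, wrapping around the edges. Otherwise move to a uniform pixel. This sampler is reversible, and

$$\mathrm{tr}(k\Sigma)=\sum_{m\in\mathbb Z}\big(Ek(I_0,I_{|m|})-\bar k\big).$$

The $m$th term is at most $2t^{|m|}$ in absolute value. As $n\to\infty$, both $\bar k$ and the probability of wrapping in $|m|$ steps tend to zero. The term therefore tends to the average of $(t\,c(\omega))^{|m|}$ over $|\omega|=\mu$. So $\rho$ tends to the average of $(1+tc)/(1-tc)$. Let $\mu\to0$ and then $t\to1$. □

### Spectra of a flat image

Identify the pixels of a flat image with a discrete torus. For nonzero frequencies $\omega$, the *noise spectrum* of $\Sigma$ is

$$s(\omega)=\sum_{i,j}\Sigma_{ij}\cos\big(\omega\cdot(i-j)\big).$$

Uncorrelated sampling has $s\equiv1$. For a symmetric probability measure $\nu$ on the torus, let $\hat\nu(\omega)=\sum_\xi\nu(\xi)\cos(\omega\cdot\xi)$.

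**Theorem 5** *An even function $s\ge0$ is the spectrum of a $\delta$-attainable matrix if and only if, for some symmetric probability measure $\nu$,*

$$\frac{s(\omega)}{1+s(\omega)}\ge\frac{1-\delta}2\,\big(1+\hat\nu(\omega)\big)\qquad\text{for all }\omega\ne0.\tag{7}$$

The samplers are not assumed to be translation invariant.

**Proof** Apply (3) to $g_i=\cos(\omega\cdot i)$ and to $g_i=\sin(\omega\cdot i)$, each with $h=(1+s(\omega))g$, and add. This gives $s\ge(1+s)^2b-s^2$, that is, $s/(1+s)\ge b$, where

$$b=\tfrac12\sum_{i,j}H_{ij}\big(1+\cos(\omega\cdot(i-j))\big).$$

Take $\nu$ to be the law of $j-i$ under the normalized $H$. If $H=0$, then $\delta=1$ and any $\nu$ will do.

Conversely, let $H_{ij}=(1-\delta)\nu(j-i)/Q$, and let $\Sigma$ be the translation-invariant matrix with spectrum $s$ and $\Sigma\mathbf 1=0$. All forms in (3) are then diagonal in the Fourier basis. At $\omega\ne0$, the inequality follows from (7) and

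$$s|g_\omega|^2+|h_\omega-g_\omega|^2\ge\frac s{1+s}|h_\omega|^2 .$$

At $\omega=0$ it reads $|h_0|^2\ge(1-\delta)|h_0|^2$. Theorem 3 applies. □

Under detailed balance, suppressing a band has a cost at its difference frequencies.

**Corollary 2** *Let $s$ be the spectrum of a $0$-attainable matrix. Suppose it has mean $\bar s\le1$ on a set $\Omega$ of $m\ge2$ nonzero frequencies. Let $s'$ be the mean of $s(\omega-\omega')$ over distinct $\omega,\omega'\in\Omega$. Then*

$$2\bar s\,(1+s')\ge\Big(1-\frac1m\Big)(1+\bar s)^2 .$$

**Proof** By (7), $\hat\nu\le(s-1)/(s+1)$, and the right side is concave in $s$. Using Jensen's inequality on each of the two means, and the Cauchy–Schwarz inequality for $\xi$ with law $\nu$,

$$\Big(\frac{1-\bar s}{1+\bar s}\Big)^2\le E\Big|\frac1m\sum_{\omega\in\Omega}e^{\mathrm i\omega\cdot\xi}\Big|^2\le\frac1m+\Big(1-\frac1m\Big)\frac{s'-1}{s'+1}.$$

Subtract both ends from 1 and rearrange. □

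As $m\to\infty$ with $\bar s$ fixed, the bound becomes $s'\ge(\bar s+1/\bar s)/2$. The differences within a compact band are low frequencies. So when a reversible sampler lowers the noise over many nearby frequencies, it must raise the noise at low ones.

## 7 Discussion

For stationary samplers, the freedom that mutations have in shaping asymptotic noise is exactly that allowed by (3). A few further points concern the use of this result.

### The variance of a single pixel

Let $q<1$ be the correlation between successive values of the indicator of pixel $i$ under a reversible sampler. Taking $g=e_i-\pi_i\mathbf 1$ and $h=2g/(1-q)$ in (3) recovers the known inequality [19]

$$\Sigma_{ii}\ge\pi_i(1-\pi_i)\frac{1+q}{1-q}.$$

The right side is the variance estimate of [2]. It is exact when the indicator is itself a Markov chain, which the derivation there implicitly assumes. In general it is a lower bound.

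### Running the constructions on paths

If the distribution of paths has no atoms, any finite sampler can be run on path space. Divide the paths through each pixel into cells whose masses are those of the finite states. At each step, choose the next cell by the finite chain and draw a path from the target distribution restricted to that cell. This preserves $\Sigma$, $\Delta$ and $\sigma$.

Like the uncorrelated sampler, these constructions need the image in advance. They show that the bounds cannot be improved within the model, but they are not rendering algorithms. The lower bounds apply to practical stationary samplers as well.

### Ways around the bound

Suppose a fraction $1-p$ of the mutations is drawn from a reversible kernel, and the rest from any kernel with the same stationary law. Then $F$ and $F^*$ share mass at least $1-p$, so $\Delta\le\int|\theta|\,dG\le p$. By Theorem 4, occasional nonreversible mutations gain little under a local nonnegative blur.

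A large gain requires either a strongly irreversible chain, such as a lifted chain [10], or a departure from our model. Examples of the latter are adaptive mutations, several coupled samples per step, and many short chains with stratified seeds [3]. We do not know how closely a sampler without knowledge of the image can approach the factor $(1-\delta)/(1+\delta)$.
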